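# Latent Groups in Functional-Coefficient Quantile Regression with Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies panel quantile regression in which the functional coefficients have a latent group structure at one quantile level, while the error distributions may differ across subjects and periods. Existing methods classify the subjects and therefore need the number of periods $T$ to diverge. We ask what can be learnt when $T$ is fixed. With correlated individual effects and a weak form of serial independence, the coefficients of $R$ groups are identified for all positive error densities if and only if $T\ge 2R-1$. They are identified for generic error densities if and only if $T\ge R$, except that without covariates the cases $T=R=2$ and $T=R=3$ fail. The group proportions are not identified for any $T$, and we give sharp bounds for two groups. We also construct a consistent estimate of the group number and root-$N$ asymptotically normal estimates of the coefficients, without assigning any subject to a group.

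## 1 Introduction

Latent groups offer a compromise between full homogeneity and full heterogeneity in panel quantile regression. Gu and Volgushev (2019) group the intercepts, and Zhang, Wang and Zhu (2019) group the slopes. Yang, Chen, Li and Li (2023) introduce the functional-coefficient model

$$
{\sf Q}_\tau(Y_{it}\mid X_{it},Z_t,\alpha_i)=X_{it}^\top\gamma_{g_i}(Z_t)+\alpha_i,\qquad i\le N,\ t\le T, \tag{1.1}
$$

where $g_i$ is an unobserved label. Their partition is specific to the level $\tau$, so the members of a group need not have anything in common at other quantiles. Moreover, both the coefficients and the error distributions move with the common index $Z_t$, so there is no time homogeneity once the index is given.

These methods rest on consistent classification, which requires a long panel. For example, Yu, Gu and Volgushev (2022) assume $\log N=o(T)$. When $T$ is fixed, a positive fraction of the subjects is misclassified, and grouping estimators generally converge to pseudo-true values (see Bonhomme and Manresa, 2015, for least squares). It is natural to ask whether this difficulty belongs to the methods or to the model. *Can the group number and the group-specific coefficients be recovered when no subject can be classified, and how many periods does this take?*

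The literature on short quantile panels does not answer this question. Rosen (2012) and Khan and Tamer (2026) study a common slope with unrestricted individual effects, which is in general only set identified. Abrevaya and Dahl (2008) and Cai, Chen and Fang (2018) use correlated effects with common coefficients. Arellano and Bonhomme (2016) and Graham et al. (2018) model the whole quantile process.

The closest results concern finite mixtures. There $2R-1$ repeated measurements identify $R$ components (Teicher, 1963; Hettmansperger and Thomas, 2000; Tahmasebi, Motahari and Maddah-Ali, 2018; Vandermeulen and Scott, 2019). Three measurements suffice when the components are linearly independent (Allman, Matias and Rhodes, 2009; Bonhomme, Jochmans and Robin, 2016). These results require each component to be a single product distribution. Mixtures of quantile regressions (Wu and Yao, 2016) likewise give each component one error density. A quantile-specific group, in contrast, may contain a continuum of distributions that share just one quantile in each period.

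In this paper, we determine the smallest panel length that identifies $R$ such groups. Here "generic" refers to positive continuous densities on a cube.

| Number of groups $R$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| All positive error densities | 1 | 3 | 5 | 7 | $2R-1$ |
| Generic, without covariates | 1 | 3 | 4 | 4 | $R$ |
| Generic, with continuous covariates | 1 | 2 | 3 | 4 | $R$ |

Heterogeneity within groups thus leaves the worst-case threshold of finite mixtures unchanged, but makes the generic threshold grow with $R$. It also destroys identification of the group proportions. The *support* of the coefficients across subjects is then identified although their *mean* is not.

These results need restrictions on the individual effects and on serial dependence that Yang et al. (2023) do not impose. We show that neither restriction can simply be dropped.

Our main tool is a product of quantile scores taken from different periods. Multiplying group-specific equations to avoid classification is the idea behind generalised principal component analysis (Vidal, Ma and Sastry, 2005). Using one coordinate to annihilate one mixture component appears in the characteristic polynomial of Tahmasebi et al. (2018). Here the expected product is a sum of signed box probabilities and does not factorise, so different arguments are needed.

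Section 2 sets out the model and Section 3 the estimators. Section 4 states the results, Section 5 gives an example and Section 6 concludes. All proofs are in Appendices A and B.

## 2 Model structure

We fix $T$ and $\tau\in(0,1)$, condition on $Z_1,\dots,Z_T$, and write $[n]=\{1,\dots,n\}$. A typical subject has responses $Y=(Y_1,\dots,Y_T)$, covariates $X=(X_1,\dots,X_T)$ and an unobserved label $g\in[R_0]$, which may depend on $X$. With $Y_{-t}$ denoting the responses in the other periods, the model is

$$
{\sf P}\big(Y_t\le q_{gt}(X)\mid Y_{-t},X,g\big)=\tau,\qquad q_{rt}(X)=X_t^\top\gamma_r(Z_t)+\alpha_r(X). \tag{2.1}
$$

The individual effect is an unknown function of the group and the covariate path. Only the values $\gamma_r(Z_1),\dots,\gamma_r(Z_T)$ of the coefficient functions enter the model, and these are our targets.

We call the model *serially independent* if, given $X$, $g$ and a latent characteristic of any dimension, the $Y_t$ are independent with $\tau$-quantiles $q_{gt}(X)$. This implies (2.1). It allows subject-specific error distributions and stochastic volatility, and it covers the first simulation design of Yang et al. (2023).

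To study identification, fix $X=x$ and drop it from the notation. Let $p_r$ be the density of $Y$ in group $r$ multiplied by the group proportion $\pi_r$, and let $\psi(u)=\tau-I(u\le0)$. Then (2.1) reads

$$
\int\psi(y_t-q_{rt})\,p_r(y)\,dy_t=0\quad\text{for almost every }y_{-t},\ \text{and all }r,t. \tag{2.2}
$$

A list $Q=(q_1,\dots,q_R)$ of vectors $q_r=(q_{rt})_{t\in[T]}$ is a *configuration*. It is *separated* if $q_{rt}\ne q_{st}$ for all $t$ and all $r\ne s$. A *structure* on $Q$ is a list $p=(p_1,\dots,p_R)$ of non-negative integrable functions satisfying (2.2). The data reveal only $p_+=\sum_rp_r$.

A configuration $Q'$ is *compatible* with $p$ if some structure on $Q'$ has the sum $p_+$. The true configuration is *identified* at $p$ if its permutations are the only compatible configurations with at most $R_0$ vectors. In that case $R_0$ is identified as the smallest compatible number of groups. Competing structures need not be positive or smooth, nor their configurations separated.

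## 3 Estimation methodology

For estimation we take $\alpha_r(X)=V^\top a_r$, where $V$ is a known function of $X$, such as an intercept and time averages. Then

$$
q_{rt}(X)=W_t^\top\theta_{rt},\qquad W_t=(X_t^\top,V^\top)^\top,\qquad\theta_{rt}=(\gamma_r(Z_t)^\top,a_r^\top)^\top. \tag{3.1}
$$

We treat the $\theta_{rt}$ as free parameters in a compact set $\Theta$, and write ${\sf E}_N$ for the average over subjects.

### 3.1 Preliminary estimation

For a candidate $\vartheta=(\vartheta_{rt})$ with $R$ groups, let $\eta_{rt}(\vartheta)=\psi(Y_t-W_t^\top\vartheta_{rt})$. Give each group its own period through an injection $\sigma:[R]\to[T]$, and let $Y_{-\sigma}$ collect the responses in the unused periods. At the true value,

$$
{\sf E}\Big[\prod_{r=1}^{R_0}\eta_{r\sigma(r)}(\theta)\ \Big|\ X,Y_{-\sigma}\Big]=0, \tag{3.2}
$$

because, whatever the subject's group, one factor has mean zero given everything else. We therefore minimise over $\Theta^{R\times T}$ the criterion

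$$
\widehat M_R(\vartheta)=\max_\sigma\sup_u\Big|{\sf E}_N\Big[I\{(X,Y_{-\sigma})\le u\}\prod_{r=1}^R\eta_{r\sigma(r)}(\vartheta)\Big]\Big|,
$$

where the inequality is componentwise. The minimum is attained, since the criterion takes finitely many values.

### 3.2 Estimation of the group number

Let $\omega_N\to0$ with $\sqrt N\omega_N\to\infty$. Define $\widehat R$ as the smallest $R\le(T+1)/2$ such that $\min_\vartheta\widehat M_R(\vartheta)\le\omega_N$, and set $\widehat R=1$ if there is none. Let $\widehat\theta$ minimise $\widehat M_{\widehat R}$.

### 3.3 Sign-weighted estimation

We next replace the membership indicator of a post-grouping estimator by a signed weight. For group $k$ and period $t$, let $\mathcal K_{kt}$ be the set of maps $\kappa:S\to[\widehat R]\setminus\{k\}$, with $S\subset[T]\setminus\{t\}$, that take every value exactly twice. Define

$$
\lambda_\kappa(\vartheta)=\prod_{s\in S}{\rm sgn}\big\{W_s^\top(\vartheta_{ks}-\vartheta_{\kappa(s)s})\big\}\,\eta_{\kappa(s)s}(\vartheta),
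$$

and let $\lambda_{kt}$ be the average of $\lambda_\kappa$ over $\mathcal K_{kt}$. An empty product equals one. One factor per competing group removes that group from the estimating equation. The second factor removes the effect of estimating its coefficients.

The final estimate is

$$
\widetilde\theta_{kt}=\widehat\theta_{kt}+\widehat\Omega_{kt}^{-1}\widehat\Psi_{kt}(\widehat\theta),\qquad\widehat\Psi_{kt}(\vartheta)={\sf E}_N[\lambda_{kt}(\vartheta)\eta_{kt}(\vartheta)W_t]. \tag{3.3}
$$

The $j$-th column of $\widehat\Omega_{kt}$ is $\{\widehat\Psi_{kt}(\widehat\theta)-\widehat\Psi_{kt}(\widehat\theta^{(j)})\}/\omega_N$, where $\widehat\theta^{(j)}$ adds $\omega_N$ to the $j$-th entry of $\widehat\theta_{kt}$.

## 4 Main theory

### 4.1 Technical assumptions

**Assumption 1.** There is an open interval $\mathcal I$ containing all the $q_{rt}$ such that each $p_r$ is positive almost everywhere on $\mathcal I^T$.

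**Assumption 2.** The configuration is separated with entries in $(0,1)$. Each $p_r$ is continuous and strictly positive on $[0,1]^T$ and zero elsewhere.

**Assumption 3.** Model (3.1) holds with ${\sf E}\|W_t\|^2<\infty$ and ${\sf P}(W_t^\top b=0)=0$ for every $b\ne0$. In addition, $\theta_{rt}\neq\theta_{st}$ for all $t$ and all $r\ne s$.

**Assumption 4.** The subjects are independent and identically distributed, $T\ge2R_0-1$, and Assumption 1 holds for almost every $x$. The density of $Y_t$ given $(Y_{-t},X,g)$ is bounded by a constant. Almost surely it is continuous at $q_{gt}(X)$, and its value $f_t$ there is positive.

**Remark 4.1.** Assumption 2 is used for the generic and the negative results. Increasing transformations of the responses preserve (2.2), so the unit cube is a normalisation. The substantive requirement is that the group densities are comparable.

### 4.2 Identification

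We start with the panel length that suffices for all positive error densities.

**Theorem 4.1.**

*(i) Suppose that Assumption 1 holds and that any two of the vectors $q_r$ differ in at least $2R_0-1$ periods. Then the configuration is identified.*

*(ii) Let $T\le2R_0-2$, and let $v_0,\dots,v_{2R_0-1}\in\mathcal I^T$ be strictly increasing in every coordinate. There are serially independent structures on $(v_0,v_2,\dots)$ and on $(v_1,v_3,\dots)$ that satisfy Assumption 1 and have the same sum.*

**Corollary 4.1.** *Suppose that the conditions of Theorem 4.1(i) hold for almost every $x$, that $T\ge2$, and that $X$ has a Lebesgue density. Then $R_0$ and all the $\gamma_r(Z_t)$ are identified up to labelling, with the functions $\alpha_r(\cdot)$ unrestricted.*

**Remark 4.2.** The separating periods may depend on the pair of groups, so the quantile curves may cross or coincide in places. Nothing is assumed at other quantile levels. With bounded covariates, part (ii) applies to any two sets of coefficient functions once the intercepts are spread out enough.

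We turn to typical error densities. Let $\mathcal B$ be the Banach space, under the supremum norm, of lists of continuous functions on $[0,1]^T$ satisfying (2.2). Its strictly positive elements form a non-empty open cone $\mathcal B_+$. Normalising the total mass does not affect compatibility. A property is *generic* if it holds on $\mathcal B_+$ outside a meagre set, that is, a countable union of nowhere dense sets.

**Theorem 4.2.** *Let $Q$ be separated with entries in $(0,1)$.*

*(i) If $T<R_0$, then at every $p\in\mathcal B_+$ all configurations near $Q$ are compatible.*

*(ii) If $T=R_0\in\{2,3\}$, identification fails on an open dense subset of $\mathcal B_+$. There the compatible configurations near $Q$ form a manifold of dimension $R_0$.*

*(iii) In all other cases, $Q$ is generically identified.*

This settles the model $q_{rt}=\gamma_r(Z_t)$ with distinct $Z_t$. The exceptions arise because, when $T=R$, (3.2) gives $R!$ equations in $R^2$ unknowns, and $R!<R^2$ only for $R=2,3$.

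Continuous covariates remove the exceptions. In the next theorem, $\mathcal B$ consists of the lists of functions that are continuous in $(x,y)$ and satisfy (2.2) at every $x$.

**Theorem 4.3.** *Suppose that Assumption 3 holds, $X$ is atomless with compact support $\mathcal X$, and each $W_t$ is continuous in $x$. Suppose also that $Q(x)$ is separated with entries in $(0,1)$ for all $x\in\mathcal X$.*

*(i) If $T<R_0$, then at every $p\in\mathcal B_+$ all parameters near $\theta$ are compatible.*

*(ii) If $T\ge R_0$, then $\theta$ is generically identified, up to labelling, among the models (3.1) with at most $R_0$ groups.*

**Remark 4.3.** The failure for $T<R_0$ is not caused by the weakness of (2.1). If the true $p_r$ are product densities, Lemma A.2 supplies competitors that are serially independent. The same lemma shows that, near the true value, the model has no restrictions other than (3.2).

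The group proportions behave differently from the coefficients.

**Theorem 4.4.**

*(i) Under Assumption 2 with $R_0\ge2$, and for any $T$, every probability vector near $(\pi_r)$ is the vector of proportions of a structure on $Q$ with sum $p_+$.*

*(ii) Let $R_0=2$ and let $Q$ be separated. Let $A_t$ be the half-line from $q_{1t}$ pointing away from $q_{2t}$, and $A_t'$ the half-line from $q_{2t}$ pointing away from $q_{1t}$. Put $c_t=\tau$ if $q_{1t}<q_{2t}$ and $c_t=1-\tau$ otherwise. Then*

$$
1-\frac{{\sf P}(Y_t\in A_t'\text{ for all }t)}{\prod_t(1-c_t)}\ \le\ \pi_1\ \le\ \frac{{\sf P}(Y_t\in A_t\text{ for all }t)}{\prod_tc_t}. \tag{4.1}
$$

*If the true structure is serially independent, every value in this interval is attained by a serially independent structure on $Q$ with sum $p_+$.*

We finally examine the two restrictions in (2.1).

**Proposition 4.1.** *Suppose that Assumption 2 holds and $R_0\ge2$. If (2.1) is weakened by conditioning on $Y_1,\dots,Y_{t-1}$ instead of $Y_{-t}$, then for every $T$ all configurations near $Q$ become compatible.*

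**Remark 4.4.** The individual effects cannot be left unrestricted either. Suppose that all subjects share one slope function and that the effect takes $T+1$ constant values. Treating these values as groups, Theorem 4.3(i) shows that even the common slope is not identified. Symmetry gives a way out at the median. With serially independent symmetric errors, differences over disjoint pairs of periods satisfy (2.2) and are free of $\alpha_i$. Theorem 4.1 can then be applied to these differences when $T\ge4R_0-2$.

### 4.3 Asymptotic properties

For $\kappa\in\mathcal K_{kt}$, let $I_\kappa$ indicate that $Y_s$ lies between $q_{ks}$ and $q_{\kappa(s)s}$ for every $s$ in the domain of $\kappa$. Put

$$
\Omega_\kappa={\sf E}[I(g=k)I_\kappa f_tW_tW_t^\top],\qquad\Lambda_{kt}={\sf E}[\lambda_{kt}(\theta)^2\eta_{kt}(\theta)^2W_tW_t^\top],
$$

and let $\Omega_{kt}$ be the average of $\Omega_\kappa$ over $\mathcal K_{kt}$.

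**Theorem 4.5.** *Suppose that Assumptions 3 and 4 hold, and let $N\to\infty$ with $T$ fixed. Then ${\sf P}(\widehat R=R_0)\to1$. After relabelling, $\widehat\theta-\theta=O_P(N^{-1/2})$ and*

$$
\sqrt N(\widetilde\theta_{kt}-\theta_{kt})=\Omega_{kt}^{-1}\sqrt N\,\widehat\Psi_{kt}(\theta)+o_P(1)\ \xrightarrow{d}\ {\sf N}\big(0,\ \Omega_{kt}^{-1}\Lambda_{kt}\Omega_{kt}^{-1}\big).
$$

*The matrix $\widehat\Omega_{kt}$ and the sample analogue of $\Lambda_{kt}$ at $\widehat\theta$ are consistent.*

**Remark 4.5.** The normal limit in Yang et al. (2023) requires the group size to be of smaller order than $(Th_1)^{1/2}$, where $h_1$ is their bandwidth. Under the stronger restrictions of (2.1) and independent sampling, Theorem 4.5 covers the opposite regime.

## 5 A numerical example

Take $\tau=1/2$, no covariates, and two equally likely groups whose responses are independent ${\sf N}(0,1)$ and ${\sf N}(1,1)$ variables. The Bayes rule misclassifies a fraction $\Phi(-\sqrt T/2)$ of the subjects. The interval (4.1) is $1/2\pm\{2\Phi(-1)\}^T/2$.

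With $\mu=2\Phi(1)-1$, the variance in Theorem 4.5, relative to that of the sample median with known membership, is

$$
\frac{2+2(T-3)\mu^2+\binom{T-3}{2}\mu^4}{\binom{T-1}{2}\mu^4}.
$$

These formulas give the following values.

| $T$ | Bayes error | Half-width of (4.1) | Relative standard error |
|---|---|---|---|
| 3 | 0.193 | 0.016 | 3.03 |
| 5 | 0.132 | 0.0016 | 1.77 |
| 10 | 0.057 | $5\times10^{-6}$ | 1.29 |

With five periods, even the best classifier is wrong for 13% of the subjects. The proposed estimate has no asymptotic bias, and its standard error is less than twice that under known membership.

## 6 Conclusion

Groups that share a single conditional quantile can be counted, and their coefficients estimated at the parametric rate, in panels far too short for classification. The required length is $2R-1$ in the worst case and, with two exceptions, $R$ generically. The group proportions remain only set identified. We have not addressed semiparametric efficiency or fast computation of the non-convex preliminary estimate.

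## Appendix A: Proofs of the main theorems

We write $R$ for $R_0$. A *word* is a list $w=(w_t)_{t\in S}$ of real numbers with $S\subset[T]$. It is *full* if $S=[T]$. It *meets* a vector $q$ if $w_t=q_t$ for some $t\in S$, and it *covers* a configuration if it meets each of its vectors. For an injection $\sigma$, the word $w_\sigma(Q')$ has the letter $q'_{j\sigma(j)}$ in period $\sigma(j)$. Put

$$
m(w;h)=\int h(y)\prod_{t\in S}\psi(y_t-w_t)\,dy.
$$

We use Hall's theorem: one side of a finite bipartite graph can be matched into the other unless some subset of it has fewer neighbours than elements.

We also need some test functions. Write $\langle h,w\rangle=\int_0^1h(y)\psi(y-w)\,dy$, so that $\langle H',w\rangle=-H(w)$ whenever $H(0)=H(1)=0$. Given a finite set $\mathcal V\subset(0,1)$, choose $\rho>0$ so that the points of $\mathcal V\cup\{0,1\}$ are at least $3\rho$ apart. Let $\phi$ be smooth, equal to one on $[-\rho/2,\rho/2]$ and zero outside $(-\rho,\rho)$. For $v\in\mathcal V$ put

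$$
e_v(y)=-\phi'(y-v),\qquad b_v(y)=\frac{d}{dy}\{(y-v)\phi(y-v)\}.
$$

Let $e_*$ be a continuous density with mass $\tau$ on $(0,\rho)$ and mass $1-\tau$ on $(1-\rho,1)$. For $v,v'\in\mathcal V$ and $|w-v'|\le\rho/2$,

$$
\langle e_v,w\rangle=b_v(v')=I(v=v'),\qquad\langle b_v,v'\rangle=\langle e_*,w\rangle=\int e_v=0. \tag{A.1}
$$

Unless stated otherwise, we take $\mathcal V=\{q_{1t},\dots,q_{Rt}\}$ in period $t$.

The following lemmas are proved in Appendix B.

**Lemma A.1.** *If $p_r$ satisfies (2.2), then*

$$
m(w;p_r)=\prod_{t\in S}{\rm sgn}(q_{rt}-w_t)\int_Bp_r,
$$

*where $B$ is the set of $y$ with $y_t$ between $q_{rt}$ and $w_t$ for all $t\in S$. Hence $m(w;p_+)=0$ if $w$ covers a compatible configuration. Under Assumption 1, $m(w;p_r)=0$ if and only if $w$ meets $q_r$.*

**Lemma A.2.** *Under Assumption 2 there is an $\epsilon>0$, depending only on $R$, $T$, $\rho$ and the upper and lower bounds of the $p_r$, with the following property. A configuration $Q'$ within $\epsilon$ of $Q$ is compatible with $p$ if and only if, for every injection $\sigma$,*

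$$
\int p_+(y)\prod_r\psi(y_{\sigma(r)}-q'_{r\sigma(r)})\,dy_{\sigma(1)}\cdots dy_{\sigma(R)}\equiv0. \tag{A.2}
$$

*If each $p_r$ is a product of univariate functions, the structure on $Q'$ can be taken serially independent.*

**Lemma A.3.** *Let $Q$ be separated and $R\le T$. Let $Q'$ have at most $R$ vectors and not be a permutation of $Q$.*

*(i) Some word made of entries of $Q'$ covers $Q'$ but not $Q$.*

*(ii) Let all entries lie in $(0,1)$. Let $n$ be the number of pairs $(t,v)$ such that the value $v$ occurs in period $t$ in $Q'$ but not in $Q$, and call these values new. If $T>R$ or $T=R\ge4$, there are $n+1$ distinct full words in $(0,1)^T$ that cover $Q'$ but not $Q$.*

**Lemma A.4.** *Let $\mathcal B$ be a Banach space, and let $C_v\subset\mathcal B$ for each $v$ in an open set $U\subset\mathbb R^n$, $n\ge0$. Suppose that near each $v^0\in U$ there are bounded linear maps $L_v:\mathcal B\to\mathbb R^{n+1}$, Lipschitz in $v$, such that $C_v\subset\ker L_v$ and $L_{v^0}$ is onto. Then $\bigcup_vC_v$ is meagre.*

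**Lemma A.5.** *Suppose that Assumptions 3 and 4 hold. Let $\kappa$ map $S\subset[T]$ onto $[R]$, and let $S_1$ be the set of periods whose value is taken only once. There are square-integrable random vectors $H_t$ such that, as $b\to0$,*

$$
{\sf E}\Big[\varphi\prod_{t\in S}\psi(Y_t-q_{\kappa(t)t}-W_t^\top b_t)\Big]=-\sum_{t\in S_1}{\sf E}[\varphi H_t]^\top b_t+o(\|b\|),
$$

*uniformly over functions $\varphi$ of $(X,(Y_t)_{t\notin S})$ with $|\varphi|\le1+\max_t\|W_t\|$.*

**Proof of Theorem 4.1.** (i) Let $Q'$ have $R'\le R$ vectors. We use only the following consequence of compatibility:

$$
m(w;p_+)=0\quad\text{for every word }w\text{ that extends some }w_\sigma(Q'). \tag{A.3}
$$

Fix $k\in[R]$, and join $j\in[R']$ to $t\in[T]$ when $q'_{jt}\ne q_{kt}$. Suppose that this graph has a matching $\sigma$ of $[R']$ into $[T]$. Each $q_l$ with $l\ne k$ differs from $q_k$ in at least $2R-1-R'\ge R-1$ unused periods. We can therefore choose distinct unused periods $t_l$ with $q_{lt_l}\ne q_{kt_l}$, and extend $w_\sigma(Q')$ by the letters $q_{lt_l}$. The resulting word meets every $q_l$ except $q_k$. Lemma A.1 gives $m(w;p_+)=m(w;p_k)\ne0$, contradicting (A.3).

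By Hall's theorem, there is thus a non-empty set $J_k\subset[R']$ with at most $|J_k|-1$ neighbours. Each $q_j'$ with $j\in J_k$ differs from $q_k$ in at most $|J_k|-1\le R-1$ periods. If $J_k$ and $J_l$ intersected for some $l\ne k$, then $q_k$ and $q_l$ would differ in at most $2R-2$ periods. Hence $J_1,\dots,J_R$ are disjoint. It follows that $R'=R$ and that each $J_k$ is a singleton $\{j\}$ without neighbours, so that $q_j'=q_k$.

(ii) We adapt the classical finite-difference construction for binomial mixtures. For $0\le j\le2R-1$, the function $D_j(u)=u-ju(1-u)/(2R)$ maps $[0,1]$ onto itself and has a positive derivative. The numbers $u_j=D_j^{-1}(\tau)$ increase strictly with $j$.

Choose distribution functions $G_t$ with positive densities on $\mathcal I$ and $G_t(v_{jt})=u_j$ for all $j$. Then $D_j\circ G_t$ has $\tau$-quantile $v_{jt}$, and its density $h_{jt}$ is affine in $j$. Thus $\prod_th_{jt}(y_t)$ is a polynomial in $j$ of degree at most $T\le2R-2$, and

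$$
\sum_{j=0}^{2R-1}(-1)^j\binom{2R-1}{j}\prod_th_{jt}(y_t)=0.
$$

Separating even and odd $j$ and dividing by $2^{2R-2}$ gives the two structures. ∎

**Proof of Corollary 4.1.** By Theorem 4.1, a competitor $(\gamma',\alpha')$ with at most $R$ groups has exactly $R$ groups, and its configuration is a permutation of $Q(x)$ for almost every $x$. One permutation, say the identity, occurs on a set of positive Lebesgue measure. On this set,

$$
x_t^\top\{\gamma_r(Z_t)-\gamma_r'(Z_t)\}=x_s^\top\{\gamma_r(Z_s)-\gamma'_r(Z_s)\}\quad\text{for all }s\ne t,
$$

since both sides equal $\alpha_r'(x)-\alpha_r(x)$. A linear form that vanishes on a set of positive measure is zero. ∎

**Proof of Theorem 4.2.** (i) There are no injections, so (A.2) is vacuous.

(ii) By Lemma A.2, the compatible configurations near $Q$ are the zeros of

$$
F(Q')=\big(m(w_\sigma(Q');p_+)\big)_\sigma\in\mathbb R^{R!}.
$$

This map is continuously differentiable because $p_+$ is continuous. At $Q$, the derivative of $F_\sigma$ with respect to $q'_{rt}$ is zero unless $t=\sigma(r)$, in which case it equals

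$$
c_{\sigma r}(p)=-\int p_+(y)\big|_{y_t=q_{rt}}\prod_{s\ne r}\psi(y_{\sigma(s)}-q_{s\sigma(s)})\,dy_{-t}.
$$

Consider the list whose only non-zero component is

$$
p_r(y)=b_{q_{r\sigma(r)}}(y_{\sigma(r)})\prod_{s\ne r}e_{q_{s\sigma(s)}}(y_{\sigma(s)}).
$$

By (A.1) it lies in $\mathcal B$, has $c_{\sigma r}=-1$, and makes all the other $c_{\sigma'r'}$ zero. The numbers $c_{\sigma r}$ can therefore be prescribed freely on $\mathcal B$.

Each permutation uses $R$ cells $(r,\sigma(r))$, and each cell is used by $(R-1)!\le R$ permutations. Hall's theorem assigns to each permutation a different one of its cells. Setting $c_{\sigma r}=1$ on these pairs and zero elsewhere gives a Jacobian of rank $R!$.

Hence some maximal minor is a non-zero continuous polynomial on $\mathcal B$. Restricting it to lines through a point where it is non-zero shows that it is non-zero on an open dense set. There the implicit function theorem gives a manifold of zeros of dimension $R^2-R!$, which equals $R$ for $R=2,3$.

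(iii) The case $R=1$ follows from Theorem 4.1. Otherwise, suppose that $Q$ is not identified. After discarding groups of mass zero, there is a compatible $Q'$ that has entries in $(0,1)$ and is not a permutation of $Q$.

Classify such $Q'$ by their *pattern*: the number of vectors and the equalities, within each period, among the entries of $Q'$ and $Q$. There are finitely many patterns. The configurations of one pattern are parametrised by their $n$ new values $v$, which range over an open set. Let $C_v$ be the set of $p\in\mathcal B_+$ with which configuration $v$ is compatible.

Fix $v^0$ and take words $w^0,\dots,w^n$ from Lemma A.3(ii). As $v$ varies, let the letters that are entries of $Q'$ move with it, so that the words still cover $Q'$. Put $L_vp=(m(w^a;p_+))_{a=0}^n$. This map is Lipschitz in $v$, and $C_v\subset\ker L_v$ by Lemma A.1.

To see that $L_{v^0}$ is onto, enlarge $\mathcal V$ in each period to include the letters of these words. For each $a$, choose a vector $q_r$ that $w^a$ does not meet. The list whose only non-zero component is $p_r(y)=\prod_te_{w_t^a}(y_t)$ lies in $\mathcal B$, and by (A.1) it is mapped to the $a$-th unit vector. Lemma A.4 completes the proof. ∎

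**Proof of Theorem 4.3.** (i) By compactness, $\epsilon$ in Lemma A.2 can be chosen uniformly in $x$, and the $W_t$ are bounded. The competing structure (B.2) below is measurable in $x$.

(ii) Define the pattern of a competitor $\vartheta$ by its number of groups and the equalities, within each period, among the vectors $\vartheta_{jt}$ and $\theta_{rt}$. Each pattern is parametrised by an open subset of some $\mathbb R^n$. Fix $\vartheta^0$, not a permutation of $\theta$. By Assumption 3, for almost every $x$ the numbers $W_t^\top\vartheta^0_{jt}$ and $W_t^\top\theta_{rt}$ show exactly the same equalities. Since $X$ is atomless, we can choose $n+1$ distinct such points $x_0,\dots,x_n\in\mathcal X$.

Lemma A.3(i), applied at $x_0$, selects entries that form a word $w(x,\vartheta)$. This word covers the competing configuration for all $x$ and all $\vartheta$ of the given pattern. At $\vartheta^0$, it misses $q_r(x_a)$ for some $r$ and all $a$. If $\vartheta$ is compatible, then $m(w(x,\vartheta);p_+(x,\cdot))=0$ for almost every $x$, and hence on $\mathcal X$ by continuity. Let $L_\vartheta p$ list these moments at $x_0,\dots,x_n$. It is Lipschitz in $\vartheta$.

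Take $p^\circ\in\mathcal B_+$ and continuous functions $\chi_a$ with $\chi_a(x_b)=I(a=b)$. By Lemma A.1, $L_{\vartheta^0}$ maps the list whose only non-zero component is $\chi_ap_r^\circ$ to a non-zero multiple of the $a$-th unit vector. Lemma A.4 applies. ∎

**Proof of Theorem 4.4.** (i) The density $\nu(y)=\prod_te_*(y_t)$ satisfies (2.2) for every group. Replace $p_r$ by $p_r+\epsilon_r\nu$, where the $\epsilon_r$ are small and sum to zero.

(ii) Applying (2.2) one coordinate at a time gives $\int_{\prod A_t}p_1=\pi_1\prod_tc_t$. This proves the upper bound, and the lower bound follows in the same way from group 2.

For sharpness, write $p_2$ as a mixture of products $\prod_th_t(y_t)$, where each density $h_t$ has $\tau$-quantile $q_{2t}$. Put

$$
\ell_t=c_t^{-1}\int_{A_t}h_t\le1,\qquad\nu_t=h_tI_{A_t}+\ell_th_tI_{A_t'}\le h_t.
$$

The function $\nu_t$ has mass $c_t\ell_t$ on $A_t$, mass $(1-c_t)\ell_t$ on $A_t'$, and none in between. It therefore satisfies the quantile restrictions of both groups.

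Move the corresponding mixture of the products $\prod_t\nu_t$ from group 2 to group 1. What remains is serially independent, because

$$
\prod_th_t-\prod_t\nu_t=\sum_t\nu_1\cdots\nu_{t-1}(h_t-\nu_t)h_{t+1}\cdots h_T.
$$

It has no mass on $\prod_tA_t$, so the upper bound is attained. The lower bound is attained symmetrically, and convex combinations give the intermediate values. ∎

**Proof of Proposition 4.1.** For $Q'$ near $Q$, define the operators

$$
G_{rt}h(y)=e_{q_{rt}}(y_t)\prod_{s>t}e_*(y_s)\int\psi(u_t-q'_{rt})\,h(y_1,\dots,y_{t-1},u_t,\dots,u_T)\,du_t\cdots du_T.
$$

The weakened restriction for group $r$ is $G_{rt}h=0$ for all $t$. By (A.1), each $G_{rt}$ is idempotent, and the product of any two different ones is zero.

Thus the operators $\Pi_r=1-\sum_tG_{rt}$ are commuting idempotents with $G_{rt}\Pi_r=0$ and $(1-\Pi_1)(1-\Pi_2)=0$. Also $\|(1-\Pi_r)p_r\|_\infty=O(\|Q'-Q\|)$. Formula (B.2), with these $\Pi_r$, gives positive functions that satisfy the weakened restriction and sum to $p_+$. ∎

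**Proof of Theorem 4.5.** We use a standard fact (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.10). A class formed by a fixed number of sums and products of constants and indicators of half-spaces and orthants, multiplied by a fixed function, is Donsker if that function is square integrable. It is Glivenko–Cantelli if that function is integrable.

*Step 1: consistency.* Let $M_{R'}$ be the population criterion. It is continuous by Assumption 4, and $\sup|\widehat M_{R'}-M_{R'}|=O_P(N^{-1/2})$. By (3.2), $M_R(\theta)=0$.

Conversely, let $M_{R'}(\vartheta)=0$ with $R'\le R$. Orthants determine a signed measure, so (3.2) holds at $\vartheta$, and (A.3) holds for almost every $x$. The proof of Theorem 4.1(i) and Assumption 3 show that $R'=R$ and that $\vartheta$ is a permutation of $\theta$. By compactness, ${\sf P}(\widehat R=R)\to1$ and, after relabelling, $\widehat\theta\to\theta$ in probability. Moreover, $M_R(\widehat\theta)=O_P(N^{-1/2})$.

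*Step 2: the weighted equation.* Take $\kappa\in\mathcal K_{kt}$ and extend it by $\kappa(t)=k$. Only the value $k$ is then taken once. Apply Lemma A.5, with $\varphi$ equal to a component of $W_t$ times the ${\rm sgn}$ factors. These factors converge almost surely as $\vartheta\to\theta$, so

$$
{\sf E}[\lambda_\kappa(\theta+\delta)\eta_{kt}(\theta+\delta)W_t]=-\Omega_\kappa\delta_{kt}+o(\|\delta\|). \tag{A.4}
$$

To check that the matrix is $\Omega_\kappa$, vary only $\vartheta_{kt}$. The other groups then contribute zero. In group $k$, (B.1) and (2.1) allow $\lambda_\kappa(\theta)$ to be replaced by $I_\kappa$, and differentiation gives $\Omega_\kappa$. This matrix is positive definite by Assumptions 3 and 4.

*Step 3: the preliminary rate.* Let $L_\sigma(\delta,\varphi)$ be the linear term that Lemma A.5 gives for ${\sf E}[\varphi\prod_r\eta_{r\sigma(r)}(\theta+\delta)]$. Let $\|\delta\|_*$ be the supremum of its absolute value over $\sigma$ and orthant indicators $\varphi$. This is a seminorm, and $M_R(\theta+\delta)=\|\delta\|_*+o(\|\delta\|)$.

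If $\|\delta\|_*=0$, then $L_\sigma(\delta,\varphi)=0$ for every $\varphi$ allowed in Lemma A.5. Given $\kappa\in\mathcal K_{kt}$, let $\sigma$ send $k$ to $t$ and each $l\ne k$ to one of its two periods. Let $\varphi$ be a component of $W_t$ times the remaining factors of $\lambda_\kappa(\theta)$. Lemma A.5, applied to the extended map of Step 2, shows that $L_\sigma(\delta,\varphi)$ is the corresponding component of $-\Omega_\kappa\delta_{kt}$. Thus $\delta_{kt}=0$ for all $k$ and $t$. Hence $\|\cdot\|_*$ is a norm, and $\widehat\theta-\theta=O_P(N^{-1/2})$.

*Step 4: the limit distribution.* The summand of $\widehat\Psi_{kt}$ is $L_2$-continuous at $\theta$. By (A.4) and the Donsker property, uniformly over shrinking neighbourhoods of $\theta$,

$$
\widehat\Psi_{kt}(\vartheta)=\widehat\Psi_{kt}(\theta)-\Omega_{kt}(\vartheta_{kt}-\theta_{kt})+o(\|\vartheta-\theta\|)+o_P(N^{-1/2}).
$$

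Evaluating this at $\widehat\theta$ and $\widehat\theta^{(j)}$ gives $\widehat\Omega_{kt}\to\Omega_{kt}$ in probability. Substitution in (3.3) gives the linear representation, and the central limit theorem gives the limit. The Glivenko–Cantelli property and dominated convergence give consistency of the estimate of $\Lambda_{kt}$. ∎

## Appendix B: Proofs of the technical lemmas

**Proof of Lemma A.1.** For almost every $y$,

$$
\psi(y-w)=\psi(y-q)+{\rm sgn}(q-w)\,I(y\text{ lies between }q\text{ and }w). \tag{B.1}
$$

Expand the product with $q=q_{rt}$ in period $t$. Every term containing a factor $\psi(y_t-q_{rt})$ integrates to zero by (2.2), and the remaining term gives the formula. ∎

**Proof of Lemma A.2.** Necessity follows as in (3.2). For sufficiency, let $Q'$ be within $\rho/2$ of $Q$ and define

$$
E_{rt}h(y)=e_{q_{rt}}(y_t)\int\psi(u-q'_{rt})\,h(y)\big|_{y_t=u}\,du,\qquad\Pi_r=\prod_t(1-E_{rt}).
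$$

Operators with different $t$ commute, and $E_{rt}E_{st}=I(r=s)E_{rt}$ by (A.1). Thus the $\Pi_r$ are commuting, uniformly bounded idempotents. Every function in the range of $\Pi_r$ satisfies (2.2) at $q_r'$.

Expand $\prod_r(1-\Pi_r)$. Each non-zero term assigns disjoint non-empty sets of periods to the $R$ groups, and so contains a factor $\prod_rE_{r\sigma(r)}$. Hence (A.2) implies $\prod_r(1-\Pi_r)p_+=0$. Put

$$
p_r'=\Pi_rp_r+\Pi_r\prod_{s<r}(1-\Pi_s)\Delta,\qquad\Delta=\sum_k(1-\Pi_k)p_k. \tag{B.2}
$$

Each $p_r'$ lies in the range of $\Pi_r$. Telescoping and idempotence give

$$
\sum_rp_r'=p_+-\prod_s(1-\Pi_s)\Delta=p_+-\prod_s(1-\Pi_s)p_+=p_+.
$$

By (2.2) and (B.1), $\|E_{rt}p_r\|_\infty\le C|q'_{rt}-q_{rt}|$. Therefore $\|p_r'-p_r\|_\infty=O(\|Q'-Q\|)$, and $p_r'>0$ when $Q'$ is close enough to $Q$.

Now let each $p_r$ be a product. Then $\Pi_rp_r=\prod_tu_t(y_t)$, with the $u_t$ bounded away from zero. Expanding (B.2) writes $p_r'$ as an average of a bounded number of functions $\prod_tu_t+\prod_th_t$. Here every factor satisfies the quantile restriction at $q'_{rt}$, and $\prod_t\|h_t\|_\infty=O(\|Q'-Q\|)$. After rescaling the $h_t$ to have equal norms, $|h_t|<u_t$ for $Q'$ close to $Q$.

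Finally, $\prod_tu_t+\prod_th_t$ is the average of $\prod_t(u_t+s_th_t)$ over the sign vectors $s$ with $\prod_ts_t=1$. This is a mixture of positive products with the required quantiles. ∎

**Proof of Lemma A.3.** Since $Q$ is separated, each letter meets at most one of its vectors.

If $Q'$ has fewer than $R$ vectors, or two of them agree in some period, then a word of at most $R-1$ entries covers $Q'$. It cannot cover $Q$, and it is not full.

Otherwise $Q'$ is separated with $R$ vectors. Suppose that every $w_\sigma(Q')$ covers $Q$. Then the $R$ letters of each such word meet $R$ different vectors of $Q$, and in particular $q'_{jt}=q_{k(j,t),t}$ for some index $k(j,t)$. For $j\ne j'$ we have $k(j,t)\ne k(j',t')$. When $t\ne t'$, this holds because some injection uses both cells. When $t=t'$, it holds because $Q'$ is separated. The $R$ sets $\{k(j,t):t\in[T]\}$ are therefore disjoint, and hence singletons. This makes $Q'$ a permutation of $Q$, a contradiction. Part (i) follows.

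For (ii), suppose first that the word just found is not full. Filling the unused periods with values that do not occur in $Q$ gives infinitely many suitable words.

The only remaining case is $T=R\ge4$ with $Q'$ separated and of size $R$. The words $w_\sigma(Q')$ are then full and distinct. If $n=0$, part (i) suffices. If $n\ge1$, each of the $n$ new values occurs in $(R-1)!$ of these words, and each word contains at most $R$ new values. Thus at least $n(R-1)!/R>n$ words contain a new value, and none of them covers $Q$. ∎

**Proof of Lemma A.4.** Choose a subspace $\mathcal W$ of dimension $n+1$ on which $L_{v^0}$ is invertible. Then $L_v|_{\mathcal W}$ is invertible for all $v$ in a compact ball $K$ around $v^0$. The set $D=\bigcup_{v\in K}\ker L_v$ is closed by compactness. For any $p\in\mathcal B$,

$$
\{h\in\mathcal W:p+h\in D\}=\{-(L_v|_{\mathcal W})^{-1}L_vp:v\in K\}.
$$

This is a Lipschitz image of a subset of $\mathbb R^n$, so it has Lebesgue measure zero in $\mathcal W$. Thus $D$ has empty interior. Countably many such balls cover $U$. ∎

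**Proof of Lemma A.5.** Consider the contribution of the event $g=r$, and choose $t$ with $\kappa(t)=r$. Given $(Y_{-t},X,g=r)$, the factor for period $t$ has mean $-\bar f\,W_t^\top b_t$. Here $\bar f$ is the average of the conditional density between $q_{rt}$ and $q_{rt}+W_t^\top b_t$.

As $b\to0$, $\bar f$ and the other factors converge boundedly and almost surely. By dominated convergence, the contribution is $-{\sf E}[\varphi H_t]^\top b_t+o(\|b\|)$ uniformly in $\varphi$, where

$$
H_t=I(g=r)f_tW_t\prod_{s\in S\setminus\{t\}}\psi(Y_s-q_{\kappa(s)s}).
$$

If also $\kappa(t')=r$ for some $t'\ne t$, then by (2.1) the contribution is exactly zero whenever $b_{t'}=0$. Hence ${\sf E}[\varphi H_t]=0$ in that case. Summing over $r$ gives the result. ∎

## References

Abrevaya, J. and C. M. Dahl (2008). The effects of birth inputs on birthweight: evidence from quantile estimation on panel data. *Journal of Business & Economic Statistics* 26, 379–397.

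Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics* 37, 3099–3132.

Arellano, M. and S. Bonhomme (2016). Nonlinear panel data estimation via quantile regressions. *The Econometrics Journal* 19, C61–C94.

Bonhomme, S., K. Jochmans and J.-M. Robin (2016). Non-parametric estimation of finite mixtures from repeated measurements. *Journal of the Royal Statistical Society B* 78, 211–229.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Cai, Z., L. Chen and Y. Fang (2018). A semiparametric quantile panel data model with an application to estimating the growth effect of FDI. *Journal of Econometrics* 206, 531–553.

Graham, B. S., J. Hahn, A. Poirier and J. L. Powell (2018). A quantile correlated random coefficients panel data model. *Journal of Econometrics* 206, 305–335.

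Gu, J. and S. Volgushev (2019). Panel data quantile regression with grouped fixed effects. *Journal of Econometrics* 213, 68–91.

Hettmansperger, T. P. and H. Thomas (2000). Almost nonparametric inference for repeated measures in mixture models. *Journal of the Royal Statistical Society B* 62, 811–825.

Khan, S. and E. Tamer (2026). Identification in linear quantile panel models. arXiv:2609.10925.

Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. *Journal of Econometrics* 166, 127–137.

Tahmasebi, B., S. A. Motahari and M. A. Maddah-Ali (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.

Teicher, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics* 34, 1265–1269.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *The Annals of Statistics* 47, 2704–2733.

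Vidal, R., Y. Ma and S. Sastry (2005). Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence* 27, 1945–1959.

Wu, Q. and W. Yao (2016). Mixtures of quantile regressions. *Computational Statistics & Data Analysis* 93, 162–176.

Yang, X., J. Chen, D. Li and R. Li (2023). Functional-coefficient quantile regression for panel data with latent group structure. arXiv:2303.13218.

Yu, L., J. Gu and S. Volgushev (2022). Group structure estimation for panel data: a general approach. arXiv:2201.01793.

Zhang, Y., H. J. Wang and Z. Zhu (2019). Quantile-regression-based clustering for panel data. *Journal of Econometrics* 213, 54–67.
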